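\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{A Short Proof of the Convergence of Policy Iteration for Exploratory Multi-Asset Mean-Variance Portfolio Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Wu and Zhang that policy iteration converges for the exploratory multi-asset mean-variance (MV) problem in a time-varying market. Completing one square expresses the value of every policy as an explicit parabola minus a relative entropy. After the first update, wealth translates both arguments of this relative entropy by the same vector. The entropy term is then constant in wealth, and the next update ignores it. This determines the whole iteration without solving a Hamilton--Jacobi--Bellman equation or a policy evaluation equation. The same identity shows that the limit is optimal and gives the values of all iterates from the second on.

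\medskip
\noindent\textbf{Key words.} Mean-variance portfolio selection; Policy iteration; Relative entropy.
\end{abstract}

\section{Introduction}

An investor who divides wealth among several assets has to weigh return against risk. In the mean-variance (MV) model of \cite{Markowitz}, these are measured by the mean and the variance of terminal wealth. \cite{LiNg} and \cite{ZhouLi} solve the dynamic model by embedding it in a one-parameter family of linear-quadratic problems.

To describe an investor who learns by experimenting, \cite{WZZ} randomize the control and reward its entropy. \cite{WangZhou} apply this formulation to the MV problem with one risky asset and constant coefficients. For a fixed Lagrange multiplier, they show that policy iteration from a suitable Gaussian policy reaches the optimum in two steps. \cite{Wang} treats several assets. \cite{LWZ} allow time-varying coefficients and recompute the embedding parameter from the current policy at every step. The terminal reward then changes along the iteration, and convergence is in general only asymptotic. Their main theoretical result, Theorem 3.2 of that paper, states that the policies and the value functions converge to the optimal ones.

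The proof in \cite{LWZ}, which is the only one we know, is by explicit computation. The optimum is found from a Hamilton--Jacobi--Bellman (HJB) equation, through a variational problem and three ordinary differential equations. A general Gaussian policy is evaluated through the Feynman--Kac formula and three more equations. The resulting nested integrals are carried through two updates, after which an induction gives a scalar recursion. Other convergence theorems concern different iterations. \cite{HWZ} and \cite{MWZ} study general diffusions with a fixed reward. \cite{CCW} study one asset with stochastic volatility, with a prescribed initial policy and a step-size rule for the multiplier.

Our starting point is the known principle that the loss of an entropy-regularized policy is its accumulated relative entropy to the optimal policy. It is the soft sub-optimality lemma of \citet[Lemma 26]{Mei}. Continuous-time forms appear in \citet[Appendix C.2]{ZTY} and \citet[Corollary 3.1]{Jiao}, and \cite{BHYZ} use one to verify the optimality of a Gaussian policy. We prove the form we need by the usual completion of squares. What we add is the observation that this identity can also carry out the policy evaluation step. The two-step pattern it reveals is due to \cite{WangZhou}, and the final scalar recursion to \cite{LWZ}.

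The proof is simplified in three ways.
\begin{enumerate}
\item One application of It\^o's formula replaces the HJB equation, the variational problem and the Feynman--Kac equation. The only differential equation we solve has the form $y'=-A(t)y$.
\item The initial value function and the first iterate are never computed. We only use that this value function is a quadratic polynomial lying below a strictly concave parabola.
\item All later updates follow from the translation invariance of relative entropy.
\end{enumerate}
The theorem is obtained in full, for a somewhat larger class of initial policies, and no result of \cite{LWZ} is assumed.

Section 2 sets up the model and the iteration. Section 3 states the identity, the optimality theorem and the convergence theorem, and Section 4 concludes. The three proofs are in the Appendices.

\section{Formulation of Problem}

Fix a horizon $T$, an initial wealth $w^o$, a risk aversion $\gamma>0$ and an exploration weight $\lambda>0$. The $n$ risky assets have excess return vector $b(t)=\mu(t)-r$ and positive definite covariance matrix $\Sigma(t)$, both deterministic and Borel. Write $|x|_\Sigma^2=x^\top\Sigma x$ and
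\[
\eta=\Sigma^{-1}b,\qquad A=b^\top\eta=|\eta|_\Sigma^2,\qquad q(t)=e^{-\int_t^TA(s)\,ds}.
\]
In the notation of \cite{LWZ}, $q(t)=e^{-K(t,T)(T-t)}$. We assume that $A$ and $\ln\det\Sigma$ are integrable on $[0,T]$, as their formula for the optimal value requires.

\subsection{Exploratory continuous-time MV model}\label{se:model}

A policy $P$ assigns measurably to each $(t,w)$ a probability density $P(t,w)=P(t,w;\cdot)$ on the space $\R^n$ of portfolios. With $P_s=P(s,W_s)$ and a scalar Brownian motion $B$, the discounted wealth satisfies
\begin{equation}\label{eq:wealth}
dW_s=\Big(\int\theta^\top b\,P_s(\theta)\,d\theta\Big)ds
+\Big(\int|\theta|_\Sigma^2\,P_s(\theta)\,d\theta\Big)^{1/2}dB_s .
\end{equation}
We write $\E_{t,w}$ for the expectation when $W_t=w$. The entropy is $h(p)=-\int p\ln p$, and the relative entropy is $\KL(p\,\|\,p')=\int p\ln(p/p')\geq0$.

A policy is \emph{admissible} if, from every $(t,w)$, equation \eqref{eq:wealth} has a solution, unique in law, and
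\[
\E_{t,w}\int_t^T\Big(\int|\theta|_\Sigma^2P_s(\theta)\,d\theta+|h(P_s)|\Big)ds<\infty .
\]
Since $|\theta^\top b|\leq\sqrt A\,|\theta|_\Sigma$, the Cauchy--Schwarz and Doob inequalities then give $\E\sup_sW_s^2<\infty$. Hence $\E[(1+\sup_s|W_s|)\langle W\rangle_T^{1/2}]<\infty$. By the Burkholder--Davis--Gundy inequality, the stochastic integral has mean zero in each use of It\^o's formula below.

The exploratory MV problem is to maximize, over admissible policies,
\begin{equation}\label{eq:MV}
M(P)=\E_{0,w^o}W_T-\gamma\Var_{0,w^o}W_T+\lambda\,\E_{0,w^o}\int_0^Th(P_s)\,ds .
\end{equation}
The auxiliary linear-quadratic criterion with \emph{target} $c\in\R$ is
\[
J_c^P(t,w)=\E_{t,w}\Big[-\gamma W_T^2+2\gamma c\,W_T+\lambda\int_t^Th(P_s)\,ds\Big].
\]
The embedding parameter of \cite{LWZ} is $\tau=2\gamma c$.

\subsection{Policy evaluation and policy improvement}

Each policy is evaluated at its own target:
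\[
V^P=J^P_{c^P},\qquad c^P=\E_{0,w^o}W_T+\frac1{2\gamma},
\]
where $W$ is the wealth under $P$. The policy $P_m$ is then updated to
\begin{equation}\label{eq:update}
P_{m+1}(t,w)=\N\Big(-\frac{\partial_wV^{P_m}}{\partial_w^2V^{P_m}}\,\eta,\;
-\frac{\lambda}{\partial_w^2V^{P_m}}\,\Sigma^{-1}\Big).
\end{equation}

The iteration starts from an \emph{affine Gaussian} policy. By this we mean
\begin{equation}\label{eq:affine}
\N\big(\alpha(t)-w\beta(t),\,C(t)\big),\qquad
|\alpha|_\Sigma^2,\ |\beta|_\Sigma^2,\ \tr(\Sigma C),\ \ln\det C\in L^1[0,T],
\end{equation}
with Borel $\alpha(t),\beta(t)\in\R^n$ and positive definite $C(t)$. The initial policies of \cite{LWZ} are the case $\alpha=a_0a_1$, $\beta=a_1$, $C=e^{a_2}A_3$. The integrability conditions are implicit there, since these four quantities are integrated in their formula for $V^P$.

Such a policy is admissible. Indeed, the coefficients of \eqref{eq:wealth} become
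\[
b^\top(\alpha-w\beta)\qquad\text{and}\qquad\big(|\alpha-w\beta|_\Sigma^2+\tr(\Sigma C)\big)^{1/2}.
\]
Their Lipschitz constants in $w$, and their values at $w=0$, lie in $L^1[0,T]$ and $L^2[0,T]$ respectively. Under these conditions a stochastic differential equation has a unique strong solution, and $\E\sup_sW_s^2<\infty$ \citep[Chapter 3]{PR}.

We record what \eqref{eq:update} does to a parabola. If $V^{P_m}(t,w)=g(t)-I(t)(w-z(t))^2$, with $z$ and $I>0$ continuous, then $P_{m+1}$ is
\begin{equation}\label{eq:shift}
\N\Big((z(t)-w)\,\eta(t),\;\frac{\lambda}{2I(t)}\,\Sigma(t)^{-1}\Big),
\end{equation}
whatever the function $g$ is. This policy is affine Gaussian, hence admissible.

\section{The Exploratory Portfolio Selection}

Section \ref{se:gauss} compares an arbitrary policy with a one-parameter Gaussian family. Section \ref{se:conv} uses this comparison to follow the iteration.

\subsection{The Gaussian exploration}\label{se:gauss}

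For $c\in\R$, let $Q_c$ be the policy \eqref{eq:shift} with $z=c$ and $I=\gamma q$. Its density is
\[
Q_c(t,w;\theta)=\frac1{Z(t)}\exp\Big(-\frac{\gamma q(t)}{\lambda}\,\big|\theta-(c-w)\eta\big|_\Sigma^2\Big),
\qquad Z=\Big(\frac{\pi\lambda}{\gamma q}\Big)^{n/2}(\det\Sigma)^{-1/2}.
\]
It is the policy that \eqref{eq:update} produces from the parabola
\[
U_c(t,w)=\gamma c^2-\gamma q(t)(w-c)^2+\lambda\int_t^T\ln Z(s)\,ds .
\]

\begin{lemma}[Policy evaluation]\label{le:gap}
For every $c\in\R$ and every admissible policy $P$,
\begin{equation}\label{eq:gap}
J^P_c(t,w)=U_c(t,w)-\lambda\,\E_{t,w}\int_t^T\KL\big(P(s,W_s)\,\|\,Q_c(s,W_s)\big)\,ds .
\end{equation}
In particular, $J_c^P\leq U_c$, with equality for $P=Q_c$.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:gap}.
\end{proof}

Under $Q_c$ the drift of $W-c$ is $-A(W-c)$, so $\E_{0,w^o}W_T=c+q(0)(w^o-c)$. Equivalently,
\begin{equation}\label{eq:contract}
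c^{Q_c}-c^*=\kappa\,(c-c^*),\qquad\text{where}\quad
c^*=w^o+\frac1{2\gamma q(0)},\quad\kappa=1-q(0)\in[0,1).
\end{equation}
Set $P^*=Q_{c^*}$ and $V^*=U_{c^*}$. Since $2\gamma c^*=e^{K(0,T)T}+2\gamma w^o$, these are exactly the policy and the value function in Theorem 3.1 of \cite{LWZ}. The next theorem confirms that they are optimal. It is not needed for convergence.

\begin{theorem}\label{th:opt}
We have $c^{P^*}=c^*$ and $V^*=V^{P^*}=\max_PJ^P_{c^*}$. Moreover, $P^*$ maximizes \eqref{eq:MV}.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:opt}.
\end{proof}

\subsection{Convergence of the policy iteration}\label{se:conv}

By Lemma \ref{le:gap}, the update sends $P$ to $Q_{c^P}$ whenever the relative entropy in \eqref{eq:gap} does not depend on wealth. This is so for every policy of the form \eqref{eq:shift}, because wealth translates all of them by the same vector $-w\eta$. The main theorem follows.

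\begin{theorem}\label{th:main}
Let $P_0$ be any affine Gaussian policy. Then the iterates \eqref{eq:update} are well defined and admissible, and for all $(t,w,\theta)\in[0,T]\times\R\times\R^n$,
\[
\lim_{m\to\infty}P_m(t,w;\theta)=P^*(t,w;\theta),\qquad
\lim_{m\to\infty}V^{P_m}(t,w)=V^*(t,w).
\]
More precisely, write $c_m=c^{P_m}$. For $m\geq2$,
\begin{gather}
P_m=Q_{c_{m-1}},\qquad c_m-c^*=\kappa^{m-1}(c_1-c^*),\label{eq:policies}\\
V^{P_m}(t,w)=U_{c_m}(t,w)-\gamma\big(1-q(t)\big)(c_m-c_{m-1})^2,\label{eq:values}
\end{gather}
so the error in each limit is $O(\kappa^m)$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{LWZ} follows from one identity and one symmetry. The identity writes a value function as a parabola minus a relative entropy, and translation invariance makes the second term irrelevant to the update. What remains is the scalar contraction \eqref{eq:contract}. Like the original theorem, the result concerns the exact iteration with deterministic market coefficients. It makes no claim about the sample-based actor-critic algorithm built on that iteration.

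\appendix

\section{The Proof of Lemma \ref{le:gap}}\label{app:gap}

Since $q'=Aq$ almost everywhere, It\^o's formula shows that the drift of $\gamma q(s)(W_s-c)^2$ is the $P_s$-average of
\begin{align*}
\gamma q\big[A(W_s-c)^2+2(W_s-c)\,\theta^\top b+|\theta|_\Sigma^2\big]
&=\gamma q\,\big|\theta-(c-W_s)\eta\big|_\Sigma^2\\
&=\lambda\ln Z(s)-\lambda\ln Q_c(s,W_s;\theta).
\end{align*}
The $P_s$-average of $-\ln Q_c$ is $h(P_s)+\KL(P_s\,\|\,Q_c)$. As $q(T)=1$, we obtain
\[
\gamma\,\E_{t,w}(W_T-c)^2-\gamma q(t)(w-c)^2
=\lambda\,\E_{t,w}\int_t^T\Big[\ln Z+h(P_s)+\KL\big(P_s\,\|\,Q_c(s,W_s)\big)\Big]ds .
\]
The drift, $\ln Z$ and $h(P_s)$ are integrable, so the last term is too. Substituting
$-\gamma W_T^2+2\gamma cW_T=\gamma c^2-\gamma(W_T-c)^2$ in the definition of $J_c^P$ gives \eqref{eq:gap}. \qed

\section{The Proof of Theorem \ref{th:opt}}\label{app:opt}

Equation \eqref{eq:contract} gives $c^{P^*}=c^*$, and Lemma \ref{le:gap} then gives $V^{P^*}=U_{c^*}=\max_PJ^P_{c^*}$.

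For the last assertion we maximize over the target, a device familiar from the dual and pseudo-mean formulations of \cite{Liu} and \cite{XiaYu}. For any admissible $P$, the definition of $c^P$ gives $V^P(0,w^o)=M(P)+\gamma(\E_{0,w^o}W_T)^2$. By Lemma \ref{le:gap}, $M(P)\leq f(c^P)$, where
\[
f(c)=U_c(0,w^o)-\gamma\Big(c-\frac1{2\gamma}\Big)^2=c-\gamma q(0)(c-w^o)^2+\text{constant},
\]
and equality holds for $P=P^*$. Since $f$ is largest at $c^*$, we get $M(P)\leq f(c^*)=M(P^*)$. \qed

\section{The Proof of Theorem \ref{th:main}}\label{app:main}

\textbf{1. The policy $P_1$ has the form \eqref{eq:shift}.}
We use the closure of moment equations, as for polynomial processes \citep{CKT}. Under the policy $P_0$ in \eqref{eq:affine}, the drifts of $W$ and $W^2$ are
\[
b^\top(\alpha-W\beta)\qquad\text{and}\qquad
2W\,b^\top(\alpha-W\beta)+|\alpha-W\beta|_\Sigma^2+\tr(\Sigma C).
\]
Both are linear combinations of $1,W,W^2$ with deterministic integrable coefficients. So $s\mapsto\E_{t,w}(1,W_s,W_s^2)$ solves a fixed linear differential system, with value $(1,w,w^2)$ at $s=t$. The entropy of $P_0$ does not depend on wealth. Therefore $V^{P_0}(t,w)$ is a polynomial in $w$ of degree at most two, with coefficients continuous in $t$. By Lemma \ref{le:gap} it lies below $U_{c_0}$, so its coefficient of $w^2$ is at most $-\gamma q(t)<0$. Thus $P_1$ is well defined and has the form \eqref{eq:shift}.

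\medskip
\noindent\textbf{2. If $P_m$ has the form \eqref{eq:shift}, then $P_{m+1}=Q_{c_m}$.}
The densities $P_m(s,w)$ and $Q_{c_m}(s,w)$ are the translates of $P_m(s,0)$ and $Q_{c_m}(s,0)$ by the same vector $-w\eta(s)$. A common translation preserves relative entropy, so \eqref{eq:gap} reads
\begin{equation}\label{eq:flat}
V^{P_m}(t,w)=U_{c_m}(t,w)-\lambda\int_t^T\KL\big(P_m(s,0)\,\|\,Q_{c_m}(s,0)\big)\,ds .
\end{equation}
The integral does not depend on $w$. Hence $V^{P_m}$ and $U_{c_m}$ produce the same update, which is $Q_{c_m}$.

\medskip
\noindent\textbf{3. The limit.}
Each $Q_c$ has the form \eqref{eq:shift}, so Step 2 applies for all $m\geq1$. Together with \eqref{eq:contract}, it gives \eqref{eq:policies}. Two Gaussians with common covariance $C$, whose means differ by $d$, have relative entropy $\frac12d^\top C^{-1}d$. Thus
\[
\lambda\,\KL(Q_{c_{m-1}}\,\|\,Q_{c_m})=\gamma qA\,(c_m-c_{m-1})^2 .
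\]
Since $\int_t^TqA\,ds=1-q(t)$, equation \eqref{eq:flat} becomes \eqref{eq:values}. Finally, $0\leq\kappa<1$, and both $Q_c(t,w;\theta)$ and $U_c(t,w)$ are smooth in $c$. The two limits and their rate follow from \eqref{eq:policies} and \eqref{eq:values}. \qed

\end{document}
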